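# The Redundancy of Efficient Compression When Only the Decoder Can Query the Source Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random binning lets a decoder that has learned a source recover a sequence from about as many bits as an informed encoder would send. However, the decoder searches exponentially many candidates. We determine the cost of avoiding this search for Markov sources of order $L$ on a fixed alphabet, when the decoder accesses its model through next-symbol queries. The encoder is told the ideal code length and shares random bits with the decoder, but cannot query the model. For sequence length $n$, order $C\log n\le L\le n$, error probability $p_e\le 1/n$, and any query budget between $n$ and $2^{cL}$, the average minimax redundancy is
$$\Theta\Big(\min\Big\{n,\ \big(n^2L\log\tfrac1{p_e}\big)^{1/3}\Big\}\Big).$$
Here $c$ and $C$ are constants. The converse holds for all encoders and decoders and uses no complexity assumption. For polynomially small $p_e$, we also construct polynomial-time codes with redundancy at most $n^{2/3+\delta}L^{1/3}$, for every fixed $\delta>0$. With unlimited queries, the redundancy is only $\log(1/p_e)+O(\log n)$.

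## I. Introduction

In many systems the receiver knows much more about the data than the sender does. A server may have stored a long history of traffic and trained a large predictor on it, while the device that sends the next sequence holds neither. The binning argument of Slepian and Wolf [1] suggests that little is lost. The sender transmits a hash that is slightly longer than the ideal code length, and the receiver looks for a likely sequence with that hash.

Beirami and Fekri [2] formulated this situation as universal compression of distributed identical sources, in which a training sequence $y^m$ is available only at the decoder (see also [3]). They observed that such a memory is useless at zero error. For error probability $p_e$, they proposed a scheme whose estimated penalty, relative to a shared memory, is about $\log(1/p_e)$ bits in high dimension. Their aim was a practical gain from memory without communication between encoders. Whether that gain is available depends on the work left to the decoder. With a shared model, arithmetic decoding evaluates the model once per symbol. The question is how well one can compress, with comparable effort, when the encoder does not have the model.

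In this paper, we answer this question for models with context length $L$ that are accessed through their next-symbol predictions. We tell the encoder the ideal code length and allow common randomness, so that the information-theoretic penalty is negligible. For $C\log n\le L\le n$ and $p_e\le1/n$, we show that the redundancy is nevertheless of order $(n^2L\log(1/p_e))^{1/3}$, until it saturates at order $n$. One query per symbol achieves this order, and $2^{cL}$ queries do not improve it. For polynomially small $p_e$, polynomial time suffices to come within a factor $n^\delta$.

Coding for a better-informed receiver was studied with interaction by Adler and Maggs [4], and recently in experiments on short texts [5]. Andoni et al. [6] gave efficient one-way codes for sets of independent items, with a multiplicative loss, and asked for non-product families that admit efficient codes. The closest construction to ours is that of Guruswami, Nakkiran, and Sudan [7]. They compress hidden Markov sources linearly, at lengths polynomial in the mixing time and the inverse gap to entropy, with a code designed from the source. Universal polar codes [8]–[10] remove such dependence for memoryless channels and for certain classes with memory. These works do not give a converse that separates efficient from unrestricted decoding. Wee [11] proved oracle lower bounds for compressing samplable sources, but those bounds apply even when the encoder has the oracle. Our sources are easy to compress for an encoder that has it.

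We use several earlier ideas. Decoding an array column by column comes from [7], and staggering rows to obtain universality comes from [8]. Recursive successive decoding with large random kernels follows [12], [13]. The counting in the converse is in the tradition of [11], [14]. A cubic relation between length and gap to capacity was predicted heuristically for spatially coupled codes in [15].

Sec. II reviews the background, and Sec. III defines the problem. Sec. IV states the results, which are discussed in Sec. V and proved in Sec. VI. Sec. VII concludes.

## II. Background Review

Let $\mathcal A$ be a fixed finite alphabet containing $0$ and $1$. A source of order $L$ has a parameter $\theta$ that assigns a distribution $\theta(\cdot\mid s)$ on $\mathcal A$ to each context $s\in\mathcal A^L$. With $x_i=0$ for $i\le0$, let
$$\mu_\theta(x^n)=\prod_{i=1}^n\theta(x_i\mid x_{i-L}^{i-1}),\qquad H_n(\theta)=\mathbf E\log\frac1{\mu_\theta(X^n)}.$$
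No stationarity, positivity, or mixing is assumed. Logarithms are in base 2, implicit constants may depend on $|\mathcal A|$, and $n$ is always sufficiently large.

**Definition 1.** A *query* submits a context $s$ and receives the distribution $\theta(\cdot\mid s)$.

This is the interface through which an arithmetic coder uses a model. Running time counts queries and elementary operations on real numbers.

A *hash* of length $a$ is a uniformly random linear map into $\mathbb F_2^a$. Given $z$, the events that $z'\ne z$ has the same hash as $z$ have probability $2^{-a}$ and are pairwise independent. Different hashes are drawn independently.

## III. Problem Setup

We take the limit of long memory in the scenario of [2], so that the decoder has learned $\theta$. We compare three strategies, the first two named as in [2].

- **UCompM:** both terminals can query the model.
- **DUCompM:** only the decoder can query the model, without limit.
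- **DUCompQ:** only the decoder can query the model, at most $Q$ times.

**Definition 2.** A *$Q$-query code* consists of an encoder and a decoder that share a random variable $\omega$ independent of the source. The encoder maps $(x^n,h,\omega)$, where $h$ is an integer, to a binary string $W$. The decoder receives $(W,\omega)$, makes at most $Q$ adaptive queries, and outputs $\hat x^n$. Neither has any other access to $\theta$.

The number $h$ plays the role of the rate in Slepian–Wolf coding. To define redundancy, we set $h=\lceil\log(1/\mu_\theta(X^n))\rceil$. The average minimax redundancy is
$$\bar R^{p_e}_Q(n,L)=\inf\ \sup_\theta\ \big\{\mathbf E|W|-H_n(\theta)\big\},$$
where the infimum is over $Q$-query codes with $\Pr\{\hat X^n\ne X^n\}\le p_e$ for every source of order $L$. Our converse does not require the code to be prefix-free. Our constructions are prefix-free for each $\omega$ and have the following stronger guarantee.

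**Definition 3.** A code has *overhead $R$ and error $p_e$ on individual sequences* if $|W|\le h+R$ always, and if, for every $\theta,x^n,h$ with $\log(1/\mu_\theta(x^n))\le h$, the probability over $\omega$ of a decoding error is at most $p_e$.

Such a code has redundancy at most $R+1$.

## IV. Performance Evaluation of DUCompQ: Results on the Average Minimax Redundancy

The two benchmarks are classical.

**Theorem 1.** *UCompM achieves redundancy $O(1)$ with zero error and $n$ queries at each terminal. For DUCompM,*
$$\bar R_\infty^{p_e}(n,L)\le\log(1/p_e)+O(\log n).$$

The first statement is arithmetic coding. For the second, send $h$ and a hash of length $h+\lceil\log(1/p_e)\rceil$, and note that at most $2^h$ sequences have probability at least $2^{-h}$.

For DUCompQ, define
$$\mathcal F(n,L,p_e)=\min\Big\{n,\ \big(n^2L\log\tfrac1{p_e}\big)^{1/3}\Big\}.$$
Our main result is the following converse.

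**Theorem 2.** *There are constants $c,C>0$ such that, if $C\log n\le L\le n$, $0<p_e\le1/n$, and $Q\le2^{cL}$, then*
$$\bar R_Q^{p_e}(n,L)\ge c\,\mathcal F(n,L,p_e).$$

The next proposition explains why the encoder is given $h$.

**Proposition 3.** *For $L$ and $p_e$ as in Theorem 2, a code whose encoder ignores $h$ has worst-case redundancy $\Omega(n)$, even with unlimited queries.*

One query per symbol suffices to match the converse.

**Theorem 4.** *For $1\le L\le n$ and $0<p_e\le1/n$, there is an $n$-query code with overhead $O(\mathcal F(n,L,p_e))$ and error $p_e$ on individual sequences. Hence, under the conditions of Theorem 2 and for $Q\ge n$,*
$$\bar R_Q^{p_e}(n,L)=\Theta\big(\mathcal F(n,L,p_e)\big).$$

The decoder of Theorem 4 performs an exhaustive search between queries. Our last result removes the need for superpolynomial search.

**Theorem 5.** *Fix $\delta>0$ and $A\ge1$. For $1\le L\le n$, there is a code with overhead $n^{2/3+\delta}L^{1/3}$ and error $n^{-A}$ on individual sequences, whose encoder and decoder run in time polynomial in $n$.*

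## V. Discussion on the Results

By Theorem 1, it costs almost nothing either to limit the decoder to $n$ queries or to withhold the model from the encoder. Theorems 2 and 4 give the cost of doing both. In their range, a small redundancy of $\varepsilon$ bits per symbol becomes achievable at
$$n\asymp\frac{L\log(1/p_e)}{\varepsilon^3}.$$
When $L\log(1/p_e)\ge n$, a constant number of bits per symbol is lost. Theorem 5 identifies the exponent for polynomial time as well. If $L=\lceil n^\beta\rceil$ with $0<\beta\le1$ and $p_e=n^{-A}$, the infimum of the redundancy exponents of polynomial-time codes is $(2+\beta)/3$.

The cube root balances two costs. A predictor is useful only next to text that has already been recovered. Starting the decoder at $B$ places therefore costs about $BL$ bits. The decoder then works on $B$ places at a time, and the encoder cannot tell how predictable they are. Protecting against their fluctuation costs about $n\sqrt{\log(1/p_e)/B}$ bits. The converse shows that every code pays both costs for some $B$.

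The restriction on $Q$ is sharp up to the constant in the exponent, since $|\mathcal A|^L$ queries read the whole model.

Theorems 4 and 5 do not assume that the model is correct. They apply to any predictor of order $L$ trained on a finite memory $y^m$, with $h$ any upper bound on its code length for $x^n$.

The converse concerns query access, and does not cover a decoder that exploits the internal structure of a particular model. We have also made no attempt to optimize the polynomial in Theorem 5.

## VI. Technical Analysis

### A. Proof of Theorem 2

Let $b=\lfloor L/C_0\rfloor$, where $C_0$ is a large absolute constant. Let $N$ be the largest power of two with $7bN\le n$, and put $h=Nb$. Then $h\ge n/14$ and $N\ge C_0/14$. Taking $c$ small and $C$ large, we may assume that $b$ is large and
$$Q':=Q+N+1\le2^{b/5}.$$

**The sources.** A *profile* is a vector $d\in\{0,b,2b\}^N$ with $\sum_i d_i=h$. Write $d(S)=\sum_{i\in S}d_i$. Let $F$ be a table with independent uniform entries
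$$F(i-1,z)\in\{0,1\}^{d_i},\qquad i\in[N],\ z\in\{0,1\}^{2b}.$$
Add an unused row $F(N,\cdot)$ of uniform $b$-bit entries. Given $F$, set $Z_0=0^{2b}$, and let $Z_i\in\{0,1\}^{2b}$ consist of $F(i-1,Z_{i-1})$ followed by fresh uniform bits.

We represent $Z=(Z_1,\dots,Z_N)$ by a source of order $L$. Record $i$ consists of $110$, followed by the $b$-bit index $i$ and by $Z_i$, with a zero inserted after each of these $3b$ bits. The source emits the $N$ records and then emits ones. Records have length at most $7b$, and within them $11$ marks the beginning. Thus a context in a string of this format identifies the role of the next bit and contains the previous record. Its prediction depends on at most one entry of $F$. On contexts that fit no such string, predict a uniform bit. We may therefore replace queries by table lookups.

Two facts will be used throughout.

1. Given $F$, the vector $Z$ is uniform on $2^h$ values. So the entropy is $h$, and the encoder is always told the same number.
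2. Averaged over $F$, the vector $Z$ is uniform on $\{0,1\}^{2h}$. Given $Z$, the table $F$ is an independent uniform table $G$ in which each entry $(i-1,Z_{i-1})$, $i\in[N]$, is overwritten by the first $d_i$ bits of $Z_i$.

In particular, the law of $(Z,W,\omega)$ does not depend on the profile.

Fix a code with redundancy at most $R$. By Fact 1, the probability of correct decoding with $|W|\le h-i$ is at most $2^{1-i}$. Hence
$$\mathbf E(h-|W|)^+\le2+hp_e\le3. \tag{1}$$
With $w=4(R+4)$, Markov's inequality gives $\Pr\{|W|>h+w\}\le1/4$. Put
$$B=\lceil2w/b\rceil+2,\qquad s=w+b(B+3).$$
Let $\mathcal K$ be the family of sets $K\subset[N]$ of size $N/2$ that are unions of at most $B$ intervals. Then $|\mathcal K|\le N^{2B}$. For $K\subseteq[N]$, let $V_K$ be the number of $z\in\{0,1\}^{2h}$ that are encoded as $W$ under $\omega$ and satisfy $z_K=Z_K$.

The first lemma is the only place where the query bound is used.

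**Lemma 1.** *With probability at least $1/2$, some $K\in\mathcal K$ has $V_K\ge2^{h/2-s}$.*

*Proof.* Use the profile $d_i=b$ for all $i$. We may assume that the decoder first looks up $(0,Z_0)$, never repeats a lookup, and before stopping looks up $(i,\hat Z_i)$ for every $i\in[N]$. It makes at most $Q'$ lookups.

Call a lookup a *collision* if its answer equals an earlier answer, or equals the first $b$ bits of the string $z$ in an earlier lookup $(i,z)$. For a fixed message, fixed $\omega$, and a uniform table, each lookup is a collision with conditional probability at most $2Q'2^{-b}$. So the probability of at least $B$ collisions is at most $(2Q'^22^{-b})^B\le2^{-bB/2}$. Given the table, the output for that message equals $Z$ with probability at most $2^{-h}$. Summing over messages gives
$$\Pr\{\hat Z=Z,\ |W|\le h+w,\ \text{at least }B\text{ collisions}\}\le2^{w+1-bB/2}\le2^{1-b}.$$
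Thus the event $\mathcal E$ of correct decoding, with $|W|\le h+w$ and fewer than $B$ collisions, has probability at least $3/4-p_e-2^{1-b}$.

On $\mathcal E$, let $K^*$ consist of the first $N/2$ indices $i\in[N]$, in order of time, for which $(i,Z_i)$ is looked up. If $i\ge2$ begins a maximal interval of $K^*$, then $(i-1,Z_{i-1})$ is looked up after $(i,Z_i)$ and is a collision. Hence $K^*\in\mathcal K$.

Fix $K\in\mathcal K$. For any table $F'$, run the decoder on $(W,\omega,F')$, stopping just before the $B$th collision if there is one. Let $\mathcal L_K(F')$ contain all $z_K$ such that every $(i,z_i)$ with $i\in K$ has been looked up, and $z_{i+1}$ begins with $F'(i,z_i)$ whenever $i,i+1\in K$. We claim that
$$|\mathcal L_K(F')|\le(2Q')^B.$$
To specify a member, give the lookup at the right end of each interval and the subset of collisions that the member uses. Now move left through each interval. Each lookup is either a specified collision or the unique non-collision with the required answer. This proves the claim.

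Let $F^K$ be $G$ with only the overwrites in rows $K\cup\{0\}$. On $\mathcal E\cap\{K^*=K\}$, the runs with $F$ and $F^K$ agree until all $(i,Z_i)$, $i\in K$, have been looked up. So $Z_K\in\mathcal L_K(F^K)$ on this event.

Given $(Z,\omega)$, the law of $F^K$ is at most $2^{h/2+b}$ times the law of $G$. Also, $V_K/V_\emptyset$ is the conditional probability of the realized $Z_K$ given $(W,\omega)$. Since $G$ is independent of $(Z,\omega)$, for every $\tau>0$,
$$\begin{aligned}
\Pr\{\mathcal E,\ K^*=K,\ V_K/V_\emptyset\le\tau\}
&\le2^{h/2+b}\Pr\{Z_K\in\mathcal L_K(G),\ V_K/V_\emptyset\le\tau\}\\
&\le2^{h/2+b}(2Q')^B\tau.
\end{aligned}$$
Take $\tau=2^{-h/2-b(B+2)}$. As $2Q'N^2\le2^b$, the sum over $K$ is at most $2^{-b}$. Finally, counting messages gives
$$\Pr\{|W|\le h+w,\ V_\emptyset\le2^{h-w-b}\}\le2^{1-b}.$$
Therefore $V_{K^*}\ge\tau2^{h-w-b}=2^{h/2-s}$ with probability at least $3/4-p_e-5\cdot2^{-b}\ge1/2$. ∎

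Next, we show that such a set causes errors when the model says too little about its complement. Put
$$j=\min\Big\{\Big\lfloor\tfrac18\log\tfrac1{p_e}\Big\rfloor,\ \tfrac N{16}\Big\}\ge2,\qquad v=s+3bB+8j.$$

**Lemma 2.** *For every profile $d$,*
$$\Pr\{\exists K\in\mathcal K:\ V_K\ge2^{h/2-s},\ d(K^c)\le h/2-v\}\le2^{1-8j}.$$

*Proof.* Fix $K$ with $d(K^c)\le h/2-v$. Let $\tilde F$ be $G$ with the entry $(i-1,Z_{i-1})$ overwritten only when both $i-1$ and $i$ belong to $K$. Given $(Z,\omega)$, the law of $F$ is at most $2^{d(K^c)+2bB}$ times that of $\tilde F$.

Given $(W,Z_K,\omega)$, the vector $Z$ is uniform on $V_K$ values and independent of $\tilde F$. A decoder using $\tilde F$ is then correct with probability at most $1/V_K$. For the true table it follows that
$$\Pr\{\hat Z=Z,\ V_K\ge2^{h/2-s}\}\le2^{d(K^c)+2bB-h/2+s}\le2^{-bB-8j}.$$
Sum over at most $N^{2B}\le2^{bB}$ sets, and add the error probability $p_e\le2^{-8j}$. ∎

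Let $g$ be the least power of two with $g\ge\max\{8B,16j\}$.

**Lemma 3.** *If $g\le N$, there is a random profile such that every $K\in\mathcal K$ satisfies*
$$\Pr\Big\{d(K^c)\le\frac h2-\frac h{12}\sqrt{j/g}\Big\}\ge\frac{2^{-4j}}6.$$

*Proof.* Split $[N]$ into $g$ equal segments. Give them uniformly random signs $\sigma_1,\dots,\sigma_g$ subject to a zero sum, and set $d_i=b(1+\sigma_u)$ on segment $u$. Let $a_u$ be the fraction of segment $u$ that lies in $K$. Then $d(K^c)=h/2-(h/g)S$, where $S=\sum_u a_u\sigma_u$.

At most $2B\le g/4$ segments meet both $K$ and $K^c$. We can therefore fix $g/4$ disjoint pairs, each with one segment inside $K$ and one outside. The number $r$ of pairs with opposite signs has mean at least $g/8$ and is at most $g/4$. So $\Pr\{r\ge g/16\}\ge1/3$.

Condition on which pairs have opposite signs and on all signs outside those pairs. Then $S$ is a constant $S_0$ plus a sum of $r$ independent uniform signs. Reversing all signs shows that $\Pr\{r\ge g/16,\ S_0\ge0\}\ge1/6$. On this event, split the $r$ signs into $j$ groups, each of size at least $g/(32j)$. By the Paley–Zygmund inequality, a sum of $q$ uniform signs is at least $\sqrt q/2$ with probability at least $3/32>2^{-4}$. If this happens in every group, then $S\ge\sqrt{gj/128}\ge\sqrt{gj}/12$. ∎

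We claim that
$$v\ge\frac h{12}\sqrt{j/g}. \tag{2}$$
If $g>N$, then $8B>N$, so $v\ge3bB>3h/8$ and (2) holds. Suppose that $g\le N$ and (2) fails. Draw the profile of Lemma 3, which is independent of $(Z,W,\omega)$ by Fact 2. By Lemmas 1 and 3, the event in Lemma 2 has probability at least $2^{-4j}/12$. This exceeds $2^{1-8j}$ because $j\ge2$, a contradiction.

Since $g\le16v/b+32j$, inequality (2) gives
$$h^2j\le144v^2(16v/b+32j).$$
As $bj\le h$, we obtain $v\ge c_1D$, where $D=(h^2bj)^{1/3}$ and $c_1>0$ is absolute. On the other hand, $v=O(w+b+j)$ with an absolute constant, while $b\le N^{-2/3}D$ and $j\le D/b$. For large $C_0$ and $n$, this forces $w=\Omega(D)$, and hence $R=\Omega(D)$. Finally, $D=\Theta(\mathcal F(n,L,p_e))$. ∎

### B. Proof of Proposition 3

Apply the same construction with all $d_i=0$, and then with all $d_i=2b$. In both cases $Z$ is uniform after averaging over $F$. An encoder that ignores the ideal code length therefore has the same mean length in both. In the first case, the argument for (1) shows that this length is at least $2Nb-3$. In the second case, every source has entropy zero. ∎

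### C. Proof of Theorem 4

For the rest of the paper, let $\lambda=\lceil\log(n^3/p_e)\rceil$. Write $x^n$ as $n'=n\lceil\log|\mathcal A|\rceil$ bits. Each codeword begins with $\min\{h,n'\}$, written in $O(\log n)$ bits. If $h\ge n'$, the sequence is sent uncoded, so assume $h<n'$.

A *track* of length $T$ is a cyclic sequence $(s_\tau,z_\tau)_{\tau\in\mathbb Z_T}$ of states and bits that the encoder can compute. The decoder has two rules for it:

- A prediction rule maps $(\tau,s_\tau)$ to a distribution $p_\tau$ on $\{0,1\}$.
- An update rule maps $(\tau,s_\tau,z_\tau)$ to $s_{\tau+1}$.

The rules may use queries, $\omega$, and the codeword. The *loss* of a bit is $\log(1/p_\tau(z_\tau))$. An *array* consists of $B$ tracks of a common length $T$. Its size is $I=BT$, and its loss is the total loss of its bits.

For $B\le n$, form the *initial array* by cutting the $n'$ bits into $B$ consecutive pieces of length $T=\lceil n'/B\rceil$. Pad the end with zeros that are predicted with certainty. A state consists of the preceding $L$ letters and the preceding bits of the current letter. The encoder sends the first state of each piece, so that the update rule can wrap around. This costs $O(BL)$ bits, and the array has loss at most $h$.

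Since $x^n$ is arbitrary, the predictions may be overconfident. A *calibration* is one of the at most $\lambda^4$ maps
$$p\mapsto p',\qquad p'(z)\propto\big((1-\gamma)p(z)+\gamma/2\big)^\beta,$$
where $\gamma\in\{1,\frac12,\dots,2^{-\lambda}\}$ and $\beta\in\{0,\lambda^{-2},2\lambda^{-2},\dots,1\}$.

**Lemma 4.** *Suppose $I$ predicted bits have total loss at most $\Lambda-1$, where $\Lambda\le I\le2^{\lambda-1}$. Some calibration, applied to all the predictions, has these properties:*

1. *The total loss lies in $[\Lambda-O(I/\lambda),\Lambda]$.*
2. *The entropies of the predictions sum to at least $\Lambda-O(I/\lambda)$.*
3. *Each loss is at most $\lambda+1$, and the average of $2^{\mathrm{loss}}$ is at most $6$.*

*Proof.* Let $y_i(\gamma)=(1-\gamma)p_i(z_i)+\gamma/2$ and $f(\gamma)=-\sum_i\log y_i(\gamma)$. The function $f$ is convex, and $f(2^{-\lambda})\le\Lambda$. Let $\gamma^*$ minimize $f$ on $[2^{-\lambda},1]$. Then $\sum_i1/y_i(\gamma^*)\le2I$. Indeed, this is equivalent to $f'(\gamma^*)\ge0$ if $\gamma^*<1$, and is an equality otherwise. Round $\gamma^*$ down to a power of two $\gamma$. Then $f(\gamma)\le\Lambda$ and $\sum_i1/y_i(\gamma)\le4I$.

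With this $\gamma$, let $\phi(\beta)$ be the total loss. It is convex, and $\phi(0)=I\ge\Lambda\ge\phi(1)$. At the least $\beta^*$ with $\phi(\beta^*)=\Lambda$, we have $\beta^*\phi'(\beta^*)\le0$. Differentiation shows that $\beta\phi'(\beta)$ is the total loss minus the total entropy. So the total entropy at $\beta^*$ is at least $\Lambda$.

Round $\beta^*$ up to the grid. By convexity the loss stays at most $\Lambda$. Each log-odds, and hence each loss and entropy, changes by $O(1/\lambda)$. Property 3 follows from $p_i'(z_i)\ge\min\{y_i(\gamma),1/2\}$. ∎

**Lemma 5.** *Let a matrix have nonnegative entries $\xi$ with average $\bar\xi$, and let the average of $2^\xi$ be at most $6$. Choose $q$ distinct rows uniformly, and an independent uniform entry from each. Their sum $S$ satisfies*
$$\Pr\{|S-q\bar\xi|\ge y\}\le2\exp\big(-\Omega(\min\{y^2/q,\ y\})\big).$$

*Proof.* Apply Maclaurin's inequality to the row averages of $e^{u(\xi-\bar\xi)}$. It bounds $\mathbf Ee^{u(S-q\bar\xi)}$ by the $q$th power of the overall average. For $|u|\le1/2$, this is $e^{O(qu^2)}$ by the moment assumption. Chernoff's bound finishes the proof. ∎

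We now prove Theorem 4. Note that $\lambda=O(\log(1/p_e))$. If $L\lambda\ge n$, send the sequence uncoded. Otherwise take
$$B=\lceil(n/L)^{2/3}\lambda^{1/3}\rceil,$$
so that $\lambda\le B\le n$. Give the tracks of the initial array independent uniform cyclic shifts, and send their states in the first column.

Apply Lemma 4 with $\Lambda=h+1$. By Lemma 5, for a large constant $C_1$, each column has calibrated loss at most
$$y=(h+1)/T+C_1\sqrt{B\lambda},$$
except with probability $2^{-\lambda}$. Send a hash of length $\lceil y+4\log\lambda+\lambda\rceil$ of every column.

Given the current states, the decoder lists the columns that have loss at most $y$ under some calibration. There are at most $\lambda^42^y$ of them. It selects one with the received hash and updates the states. The error probability is at most $2T2^{-\lambda}\le p_e$. A correct run queries only the contexts of $x^n$, so the decoder can store answers and give up if more than $n$ queries are needed. The overhead is
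$$O\big(BL+T\sqrt{B\lambda}\big)=O\big((n^2L\lambda)^{1/3}\big).\qquad∎$$

### D. Proof of Theorem 5

Now $2^\lambda$ is polynomial in $n$, so the decoder can enumerate strings of $O(\lambda)$ bits. Fix $0<\alpha<\min\{1/8,\delta/3\}$, and set
$$t=\lceil1/\alpha\rceil,\qquad M=\lambda^t,\qquad\Delta=\lceil\lambda^{1/2+\alpha}\rceil.$$
Constants in this subsection may depend on $\alpha$ and $A$. We shrink the array in rounds. Each round nearly preserves the sum of the loss bound and the number of bits sent.

**Lemma 6.** *Consider an array of $B$ tracks, where $\lambda^{t+5}M$ divides $B$. Suppose its size is $I\le n^2$ and its loss is at most a number $\Lambda\le I-1$ known to both terminals. The encoder can send $e$ bits and form $B/M$ new tracks such that:*

1. *The new size is at most $IM^{-1/2+4\alpha}$, and $e$ depends only on $\omega$, $\Lambda$, and the dimensions.*
2. *A new state consists of one state from each of $M$ old tracks and $O(M)$ further bits.*
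3. *The new rules depend on $t$ calibrations, which the encoder does not use. With probability $1-O(I2^{-\lambda})$, some choice of them makes the update rules correct and the new loss at most $\Lambda-e+2\lambda$.*

*Proof.* **Step 1: A tree of hashes.** We build $t$ levels of nodes. The inputs to level 1 are the old tracks. Let $I_j$ be the number of input bits at level $j$.

At level $j$, partition the inputs uniformly at random into groups of $\lambda$, and give each input an independent uniform cyclic shift. Each group is a *node*, its inputs are its children, and each of its columns $z\in\{0,1\}^\lambda$ is a *block*. Define the public numbers
$$\bar\Lambda_1=\Lambda+1,\qquad \nu_j=\lambda\bar\Lambda_j/I_j,\qquad a_j=(\lfloor\nu_j\rfloor-\Delta)^+,\qquad\bar\Lambda_{j+1}=\bar\Lambda_j-a_jI_j/\lambda.$$

For each block compute a hash $u$ of length $a_j+2\Delta$. Call its first $a_j$ bits the *head* and its last $2\Delta$ bits the *body*. Call $z$ itself the *tail*. The bodies of a node, in cyclic order, form one input to level $j+1$. Thus $I_{j+1}=2\Delta I_j/\lambda$. Also $a_j\le\lambda$ and $\bar\Lambda_{j+1}/I_{j+1}\le(\Delta+1)/(2\Delta)$.

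The decoder applies one calibration to all input predictions at level $j$. Their product within a block is a distribution $p$ on $\{0,1\}^\lambda$. It predicts the head, body, and tail, bit by bit in that order, by conditioning $p$ on the preceding bits. By the chain rule, these losses sum to $\log(1/p(z))$.

Let $E_j$ be the total loss of the heads and tails at level $j$. For the analysis, put
$$\Lambda_1=\Lambda+1,\qquad\Lambda_{j+1}=\Lambda_j-E_j+1,$$
and choose the calibration of level $j$ by Lemma 4 with bound $\Lambda_j$. The bodies then have total loss at most $\Lambda_{j+1}-1$, as required at the next level. Step 3 verifies the other hypothesis, $\Lambda_j\le I_j$.

**Step 2: An order for revealing the bits.** Consider a node of level $t$ and its subtree. The subtree is *at rest* when, for each node, the head and a proper prefix of the body of its current block are known. One step proceeds as follows.

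1. Reveal the next body bit of the root.
2. For $j=t,\dots,1$, call a node of level $j$ *due* if its body has just been completed. Reveal the tails of the due nodes in $\lambda$ *stages*, one bit from each node per stage. Each tail supplies the next bit of each child.
3. Update the old tracks that have received a bit.
4. For $j=1,\dots,t$, move the due nodes of level $j$ to their next blocks. Reveal the new heads in $a_j$ stages, again one bit from each node per stage.

The subtree is then at rest again. Tails are revealed before the children move, and heads after the children have come to rest. So all predictions in a stage can be computed from the current states of the old tracks and the revealed parts of the current blocks.

A stage has at most $M$ bits, from distinct nodes of one level. Which blocks take part in a stage at level $j$ depends only on the groupings and shifts at higher levels. During one cycle of the root, each head and tail bit in the subtree is revealed exactly once.

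**Step 3: Most heads are nearly uniform, and most tails are nearly determined.** Let $\zeta=\lambda^{-t-2}$. Write $p(u^i)$ for the $p$-probability that a string has the same first $i$ hash bits as $z$. Call a block *good* if
$$\big|\log\big(2^ip(u^i)\big)\big|\le\zeta\quad(0\le i\le a_j),\qquad\log\frac{p(u)}{p(z)}\le\zeta,$$
and *bad* otherwise. We maintain by induction that
$$|\Lambda_j-\bar\Lambda_j|=O(I_j/\lambda). \tag{3}$$
For $j>1$, this also gives $\Lambda_j\le I_j$. Condition on the lower levels, assuming (3), and on the groupings and shifts of the higher levels.

Call a block *typical* if
$$|\log(1/p(z))-\nu_j|\le\Delta/2\quad\text{and}\quad H(p)\ge\nu_j-\Delta/2.$$
We first show that a typical block is bad with probability $2^{-\Omega(\lambda^{2\alpha})}$ over its hash. The nonnegative variable $p(u)/p(z)-1$ has mean at most $2^{-a_j-2\Delta}/p(z)\le2^{1-\Delta/2}$, which handles the tail.

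For the head we may assume $a_j>0$, so that $a_j\le\nu_j-\Delta$. Call $z'$ *heavy* if $p(z')>2^{-a_j-\Delta/4}$. For $Z'\sim p$, the variable $\log(1/p(Z'))$ is a sum of $\lambda$ independent nonnegative terms $\xi$ with $\mathbf E2^\xi=2$. By Chernoff's bound, heavy strings have total probability $\eta\le2^{-\Omega(\lambda^{2\alpha})}$. For $i\le a_j$, the quantity $2^ip(u^i)$ has three parts:

- The string $z$ contributes at most $2^{-\Delta/2}$.
- The heavy strings contribute at most $\eta$ in expectation.
- The other strings contribute a mean in $[1-\eta-2^{-\Delta/2},1]$. By pairwise independence, the variance is at most $2^{-\Delta/4}$.

The inequalities of Markov and Chebyshev, with a union bound over $i$, prove the assertion.

Now let $\kappa=\lceil\lambda^{1-\alpha}\rceil$, and fix a set of at most $\lambda^{t+5}$ blocks from distinct nodes of level $j$. A bad block has too large a loss, has too small a loss, has too small an entropy, or is typical. If $\kappa$ blocks in the set are bad, then $q=\lceil\kappa/4\rceil$ of them are of the same kind.

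For $q$ specified blocks, each kind has probability $2^{-\Omega(q\lambda^{2\alpha})}$. For the first three kinds, apply Lemma 5 to their $q\lambda$ entries. By (3) and Lemma 4, the mean loss of a block is $\nu_j+O(1)$ and its mean entropy is at least $\nu_j-O(1)$. For the fourth kind, use the independence of the hashes. Hence the set contains $\kappa$ bad blocks with probability at most
$$4\lambda^{(t+5)q}\,2^{-\Omega(q\lambda^{2\alpha})}\le2^{-\lambda}.$$

Apply this to the blocks of every stage. Apply it also to a fixed partition of the blocks with each column index into sets of size $\lambda^{t+5}$. Except with probability $O(I2^{-\lambda})$, every stage involves fewer than $\kappa$ bad blocks, and the fraction of bad blocks at this level is at most $\lambda^{-t-4}$.

The loss of the head and tail together differs from $a_j$ by at most $2\zeta$ in a good block, and by at most $\lambda(\lambda+1)$ in any block. Therefore
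$$|E_j-a_jI_j/\lambda|\le4\zeta I_j/\lambda.$$
Since $I/M\le I_i\le I$ and $I_i\ge\lambda$ at every level, summing these errors proves (3) for $j+1$.

**Step 4: Shortening the stages.** Let $v\in\{0,1\}^r$ be the bits of a stage, and let $P$ be the product of their predictions. We give the decoder a list $\mathcal L$ of size at most $2^{3\lambda}$ that contains $v$.

In a tail stage, every bit from a good block is the more likely bit. Let $\mathcal L$ be the Hamming ball of radius $\kappa$ about a mode of $P$. Its size is at most $(M+1)^\kappa\le2^\lambda$.

In a head stage, put $e_0=(r-3\lambda)^+$. The encoder sends $Gv$, where $G$ is an independent uniform $e_0\times r$ binary matrix of full row rank. Let $\mathcal L=\{v':Gv'=Gv\}$. We have
$$\log(1/P(v))\ge r-\kappa-2\zeta M\ge r-2\lambda,$$
and each $v'\ne v$ belongs to $\mathcal L$ with probability at most $2^{-e_0}$. Thus
$$\mathbf E_G\big[2^{e_0}P(\mathcal L)\big]\le1+2^{-\lambda}, \tag{4}$$
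which also holds trivially if $e_0=0$. Let $e$ be the sum of $e_0$ over all head stages.

A new track lists, in the order of Step 2, the body bits of a root and a hash of length $4\lambda$ of each stage. Empty stages are included, so all new tracks have the same length. The new size is at most
$$9t\lambda^2(2\Delta/\lambda)^tI\le IM^{-1/2+4\alpha},$$
because $\lambda^2\le M^{2\alpha}$. A state consists of the current old states, the revealed parts of the current blocks, and the revealed part of the current stage hash. There are $O(M/\lambda)$ nodes in a subtree, so this adds $O(M)$ bits. The encoder can compute all of them without the model.

The hash of a stage identifies $v$ in $\mathcal L$, except with probability $2^{-\lambda}$. This gives the update rule. The decoder predicts the hash bits from $P(\cdot\mid\mathcal L)$, so their total loss is at most $\log(1/P(v))+\log P(\mathcal L)$.

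There are at most $I\le2^{\lambda-1}$ stages. Given the tree, the matrices in (4) are independent. By Markov's inequality, the product of $2^{e_0}P(\mathcal L)$ over the head stages is at most $2^{\lambda+1}$, except with probability $2^{-\lambda}$. The new loss is then at most
$$(\Lambda_{t+1}-1)+\sum_{j=1}^tE_j-e+\lambda+1=\Lambda-e+\lambda+t+1\le\Lambda-e+2\lambda.\qquad∎$$

To prove Theorem 5, choose $r$ with $M^r\le(n/L)^{2/3}<M^{r+1}$. Start from the initial array with $B=\lambda^{t+5}M^r$ and $\Lambda=h$. Apply Lemma 6 for $r$ rounds, each time replacing $\Lambda$ by $\Lambda-e+2\lambda$. Stop early if $\Lambda>I-1$, where $I$ is the current size. Then send one state and all the bits of each remaining track. Finally, send a hash of $x^n$ of length $\lambda+\lceil4\log n\rceil$.

If $\Lambda$ would ever become negative, the encoder sends only the header. This is determined by $(h,\omega)$, and it cannot happen when all rounds succeed.

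The bits sent in the rounds, plus the final $\Lambda$, total at most $h+2r\lambda$. The last array has size less than $\Lambda+1$ after an early stop, and size $O(nM^{-r(1/2-4\alpha)})$ otherwise. The states cost $O(BL)$ bits. The overhead is therefore
$$O\big(BL+(r+1)\lambda+nM^{-r(1/2-4\alpha)}\big)\le\lambda^{O(1)}n^{2/3+8\alpha/3}L^{1/3}\le n^{2/3+\delta}L^{1/3}.$$

The decoder tries all choices of the calibrations, of which there are at most $\lambda^{4tr}=M^{4r}\le n^4$. For each choice it runs once around the final tracks. This drives every earlier track once around and yields a candidate for $x^n$. A run is abandoned if a rule is undefined.

Within a run, each stage is resolved before the next one begins, so no track is ever advanced on competing hypotheses. The decoder stores the current predictions. Each block or stage then takes $2^{O(\lambda)}$ operations, and there are polynomially many of them. The encoder only rearranges bits and computes linear maps. Both therefore run in polynomial time.

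The decoder outputs a candidate that matches the last hash. With probability $1-O(n\log n)2^{-\lambda}$, all rounds succeed and $x^n$ is a candidate. A wrong candidate matches with probability at most $2^{-\lambda}$. The total error is at most $n^{-A}$. ∎

## VII. Conclusion

We studied compression with a model of order $L$ that only the decoder can query, when the encoder knows the ideal code length and shares randomness with the decoder. For $C\log n\le L\le n$ and $p_e\le1/n$, the average minimax redundancy has order $\min\{n,(n^2L\log(1/p_e))^{1/3}\}$ for every query budget from $n$ to $2^{cL}$. At polynomially small error, polynomial-time codes approach the same exponent. In this range, a query-limited decoder can achieve vanishing redundancy per symbol exactly when $L\log(1/p_e)=o(n)$. Whether a similar converse holds for decoders that can inspect the program of the model remains open.

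## References

[1] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, 1973.

[2] A. Beirami and F. Fekri, "On lossless universal compression of distributed identical sources," *ISIT*, 2012. arXiv:1206.4245.

[3] A. Beirami and F. Fekri, "Universal compression with side information from a correlated source," arXiv:1901.03625.

[4] M. Adler and B. M. Maggs, "Protocols for asymmetric communication channels," Tech. Rep. CMU-CS-97-191, 1997.

[5] M. Samoilenko, "How far does a hash-only sender go? A pre-registered map of sender memory versus bits for short text messages," arXiv:2611.09848.

[6] A. Andoni, J. Ghaderi, D. Hsu, D. Rubenstein, and O. Weinstein, "Coding sets with asymmetric information," arXiv:1707.04875.

[7] V. Guruswami, P. Nakkiran, and M. Sudan, "Algorithmic polarization for hidden Markov models," arXiv:1810.01969.

[8] S. H. Hassani and R. Urbanke, "Universal polar codes," arXiv:1307.7223.

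[9] E. Şaşoğlu and L. Wang, "Universal polarization," arXiv:1307.7495.

[10] B. Shuval and I. Tal, "Universal polarization for processes with memory," arXiv:1811.05727.

[11] H. Wee, "On pseudoentropy versus compressibility," *IEEE Conf. Computational Complexity*, 2004.

[12] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, 2009.

[13] V. Guruswami, A. Riazanov, and M. Ye, "Arıkan meets Shannon: Polar codes with near-optimal convergence to channel capacity," *STOC*, 2020.

[14] R. Gennaro and L. Trevisan, "Lower bounds on the efficiency of generic cryptographic constructions," *FOCS*, 2000.

[15] M. Mondelli, S. H. Hassani, and R. Urbanke, "How to achieve the capacity of asymmetric channels," *IEEE Trans. Inf. Theory*, 2018.
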